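\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Min-Marginal Averaging Needs Exponential Time\\ on Submodular Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-marginal averaging is the update behind sequential tree-reweighted message passing (TRW-S) and its higher-order relatives. On submodular energies it converges to the optimal value, and it has been open whether it always does so in polynomial time. We show that it does not. We construct minimum cut instances with $N$ variables and coefficients in $[-1,1]$, decomposed into trees of constant size, on which the duality gap stays above a constant for $2^{\Omega(N)}$ sweeps, under both a cyclic and a forward--backward schedule. We prove a matching upper bound of $2^{O(N)}\log(1/\epsilon)$ sweeps for decompositions of bounded arity and degree. We also show that clipping the min-marginals, together with either random order or damping, gives linear convergence at a polynomial rate for every submodular decomposition.
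\end{abstract}

\section{Introduction}

A function $F:2^{[N]}\to\mathbb R$ is submodular if $F(S)+F(S')\ge F(S\cup S')+F(S\cap S')$ for all $S,S'\subseteq[N]$. Such functions are the energies of attractive binary graphical models, and they form the best understood tractable case of maximum a posteriori (MAP) inference. The energy is usually given as a sum of components that are easy to minimize one at a time, such as small factors or tree-structured models:
\begin{equation}\label{eq:problem}
\min_{S\subseteq[N]}F(S),\qquad F(S)=\sum_{r\in[R]}F_r(S\cap S_r).
\end{equation}

A standard method for~\eqref{eq:problem} visits the variables in turn. At each variable it shifts unary terms between the components until they agree on the min-marginals of that variable. We call this \emph{min-marginal averaging} (MMA). It is the basic step of TRW-S~\cite{trws}, of the Lagrangian relaxation method of Johnson et al.~\cite{johnson}, of sequential reweighted message passing (SRMP)~\cite{srmp}, and of recent solvers for 0--1 programs~\cite{lange}. These methods need no step size, improve a lower bound monotonically, and perform very well on large sparse models~\cite{kappes}. For general energies they may stall at a suboptimal bound. For submodular components they cannot, since every fixed point is optimal~\cite{kw,werner}.

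Much less is known about the time needed to get there. Tarlow et al.~\cite{tarlow} pointed out in 2011 that no polynomial-time guarantee was known for TRW-S and related methods, even on binary submodular energies. They obtained one for max-product with an adaptive schedule that imitates an augmenting path algorithm. Polynomial rates are also known for smoothed message passing~\cite{meshi,lee1,lee2}, and for solvers of~\eqref{eq:problem} that use flows~\cite{sos} or projections onto base polytopes~\cite{nishihara,en,env,lm}. None of these analyses applies to MMA. The strongest result we know of for MMA itself is due to Vor\'a\v{c}ek and Werner~\cite{vw}. They proved that the iterates converge, and that the updates fall below $\epsilon$ within $O(1/\epsilon)$ sweeps. Their potential function has exponentially growing weights, so the hidden constant is exponential in the size of the model.

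Here we determine the worst-case rate of MMA on submodular energies. Our main result is an exponential lower bound. It holds for minimum cut problems of bounded degree, from the zero initialization, and at constant accuracy. It therefore excludes both a polynomial running time and any rate of the form $\mathrm{poly}(N,1/\epsilon)$. We complement it with a linear convergence theorem that matches the bound up to the constant in the exponent. Finally, we give a small modification of the update that is still monotone, uses the same min-marginals, and converges in polynomial time. Table~\ref{tab:results} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Prior work & \multicolumn{2}{c|}{This work}\\
\cline{2-4}
 & Upper bound & Upper bound & Lower bound\\
\hline
MMA & $C/\epsilon$, $C$ exponential & $2^{O(N)}\log\frac1\epsilon$ & $2^{\Omega(N)}$\\
\hline
Clipped, random order & -- & $\tilde O\big(N\|\mu\|_1\log\frac1\epsilon\big)$ & --\\
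\hline
Clipped and damped, any order & -- & $O\big(k(N\|\mu\|_1)^{3/2}\log\frac1\epsilon\big)$ & --\\
\hline
\end{tabular}
\caption{Numbers of sweeps. Our bounds concern the duality gap, while the bound of~\cite{vw} concerns the size of the updates. Our first row is for bounded arity and degree, and its lower bound holds for constant $\epsilon$. Here $k=\max_r|S_r|$, $\|\mu\|_1=\sum_r|S_r|$, and $\tilde O$ hides a factor $\log\log\frac1\epsilon$.}
\label{tab:results}
\end{table}

The lower bound applies to TRW-S in its general form, with arbitrary trees, and to SRMP with factors of constant arity. The variable order is chosen together with the instance, and arithmetic is exact. We make no claim about pairwise models decomposed into single edges or into monotonic chains, which is the usual implementation of TRW-S. We also make no claim about MPLP~\cite{mplp}, and we do not determine the rate of unclipped MMA in random order.

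\section{Background, Notation and Problem Formulation}

Each component $F_r:2^{S_r}\to\mathbb R$ is submodular with $F_r(\emptyset)=0$. The \emph{degree} $\mu_i\ge1$ of a variable $i$ is the number of scopes $S_r$ that contain it. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$, and for a real number $t$ we write $t^\pm=\max\{\pm t,0\}$.

Let $\Lambda$ be the space of vectors $\lambda=(\lambda_{r,i})_{r\in[R],\,i\in S_r}$ with $\sum_r\lambda_{r,i}=0$ for every $i$. For $\lambda\in\Lambda$, define
\[
G_r(S)=F_r(S)+\lambda_r(S),\qquad \bar G_r=G_r-\min G_r,\qquad D(\lambda)=\sum_r\min G_r.
\]
The functions $G_r$ also add up to $F$. Hence the concave function $D$ is a lower bound on $\min F$, and we call $\Gamma(\lambda)=\min F-D(\lambda)$ the \emph{duality gap}. The \emph{min-marginal} of $i\in S_r$ in component $r$ is
\[
m_{r,i}=\min_{S\ni i}G_r(S)-\min_{S\not\ni i}G_r(S).
\]
Thus $m_{r,i}^+=\min_{S\ni i}\bar G_r(S)$ and $m_{r,i}^-=\min_{S\not\ni i}\bar G_r(S)$.

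\textbf{The MMA algorithm.} Start from $\lambda=0$. An \emph{update} of variable $i$ sets, for all $r$ with $i\in S_r$,
\begin{equation}\label{eq:mma}
\lambda_{r,i}\leftarrow\lambda_{r,i}+\bar m_i-m_{r,i},\qquad \bar m_i=\frac1{\mu_i}\sum_{r:\,i\in S_r}m_{r,i}.
\end{equation}
Afterwards all min-marginals of $i$ equal $\bar m_i$, and $D$ has increased by
\begin{equation}\label{eq:gain}
\sum_r m_{r,i}^--\mu_i\bar m_i^-=\sum_r m_{r,i}^+-\mu_i\bar m_i^+\ge0 .
\end{equation}
A \emph{sweep} updates every variable once. A \emph{cyclic} schedule uses the same order in every sweep. A \emph{forward--backward} schedule reverses the order after every sweep.

\textbf{TRW-S and SRMP.} When the components are edge-disjoint trees of equal weight, cyclic MMA is the general TRW-S algorithm of~\cite{trws}. When all degrees are at most two, it is also the pairwise averaging algorithm analyzed in~\cite{vw}, with the two labels of a variable processed consecutively. Both identities hold up to additive constants in the components. SRMP~\cite{srmp} uses a forward--backward schedule. It collects the min-marginals of $i$ and gives a fraction $1/\max\{n_i,\mu_i-n_i\}$ of their sum to each of the $n_i$ factors that contain a later variable. If every scope is padded with two dummy variables, placed first and last in the order, then $n_i=\mu_i$ for all other variables, and SRMP performs~\eqref{eq:mma}.

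\subsection{Level Sets of Min-Marginals}

Our upper bounds rest on the fact that thresholding the min-marginals near zero gives a near-minimizer. All omitted proofs are in the Supplement.

\begin{lemma}\label{lem:level}
Let $U_r(s)=\{i\in S_r:m_{r,i}\le s\}$. Then
\[
\bar G_r(U_r(s))\le\sum_{i:\,0<m_{r,i}\le s}m_{r,i}\quad\text{if }s\ge0,\qquad
\bar G_r(U_r(s))\le\sum_{i:\,s<m_{r,i}<0}|m_{r,i}|\quad\text{if }s<0 .
\]
\end{lemma}

\section{Convergence Rates of Min-Marginal Averaging}

We first state the lower bound and describe the instance behind it. We then give the matching upper bound and the clipped algorithm.

A \emph{cut energy} has the form $F(S)=\sum_{i\in S}\theta_i+\sum_{i\in S,\,j\notin S}w_{ij}$ with $w_{ij}\ge0$. We view $w_{ij}$ as the weight of an arc from $i$ to $j$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For every even $L\ge10$ there is a cut energy on $N=\Theta(L)$ variables, with $O(N)$-bit coefficients in $[-1,1]$, and a decomposition into edge-disjoint trees with at most $120$ vertices each. Every variable lies in at most two trees, and those that lie in two have no unary term. There are a cyclic and a forward--backward schedule such that, under either one, the following hold throughout the first $\lfloor c_0(3/2)^L\rfloor$ sweeps of MMA.
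\begin{enumerate}
\item The duality gap is at least $c_0$.
\item Every sweep changes some coordinate of $\lambda$ by at least $c_0$.
\item If a set $S$ excludes every variable whose min-marginals are all positive, and includes every variable whose min-marginals are all negative, then $F(S)\ge\min F+1/2$.
\end{enumerate}
\end{theorem}

The second item shows that an exponential constant in the bound of~\cite{vw} is unavoidable, even for submodular energies. The third shows that the labeling read from the min-marginals remains wrong.

To see the idea, think of min-marginals as fluid levels in tanks, and of an update as equalizing two tanks. In our instance the bound $D$ grows only when fluid reaches the end of a long path of tanks. A min-marginal can also be raised or lowered by other variables of the same tree. We use this to raise each tank just before it meets its upstream neighbor, and to lower it just before it meets its downstream neighbor. The levels can then grow exponentially along the path while only a constant amount of fluid passes in each sweep. The raising and lowering are driven by a periodic signal, which is generated by that small flow and then amplified.

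\subsection{Tanks and Wires}

Fix a large weight $W$. A \emph{tank} consists of a \emph{hub}, which is a variable that belongs to only one tree, and at most two \emph{ports}. A port is a leaf of that tree, has no unary term, and is joined to the hub by arcs of weight $W$ in both directions. Every port is shared by exactly two tanks, which lie in different trees. Tank $A$ \emph{rests on} tank $B$ with weight $w_{AB}$ if there is an arc of that weight from the hub of $A$ to the hub of $B$. There are no other arcs, and no two tanks rest on each other.

The \emph{content} $q(A)$ of a tank in tree $r$ is the unary term of its hub plus the sum of $\lambda_{r,i}$ over its ports. Its \emph{level} is defined recursively by
\[
m(A)=q(A)+\sum_{B:\ A\text{ rests on }B}\min\{m(B),w_{AB}\}.
\]
We call the last sum the \emph{lift} of $A$. A state is \emph{admissible} if every tank $A$ satisfies
\begin{itemize}
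\item[(A1)] $m(A)\ge0$, and $m(A)\ge\min\{m(B),w_{AB}\}$ whenever $A$ rests on $B$;
\item[(A2)] $m(A)+|\lambda_{r,i}|\le W$ for every port $i$ of $A$.
\end{itemize}

\begin{lemma}\label{lem:tank}
In an admissible state, the min-marginal of every variable of a tank equals the level of the tank.
\end{lemma}

Updating a port therefore moves content between its two tanks until their levels agree.

A \emph{wire} with \emph{cap} $w$, from a tank $A$ to a tank $C$ in another tree, is the only port of two new tanks. The \emph{sender} rests on $A$ with weight $w$. The \emph{receiver} rests on nothing, and $C$ rests on it with weight $W$. The contents of the sender and the receiver add up to $w$. The content of the receiver is the \emph{value} of the wire, and it is added to the level of $C$. Updating the wire sets its value to
\begin{equation}\label{eq:wire}
\tfrac12\big(w+\min\{m(A),w\}\big)
\end{equation}
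and does not change the level of $A$.

\subsection{The Hard Instance}

We describe one half of the instance. Its parameters are
\[
u_j=4(3/2)^j,\qquad a_j=18+u_j,\qquad b_j=24+4u_j,\qquad z_j=8u_{j-2}+24(j-2)\quad(3\le j\le L),
\]
\[
u=u_{L-4},\qquad z=z_L,\qquad c=z+48-4u,\qquad v=z-u .
\]
Since $L\ge10$, they satisfy
\begin{equation}\label{eq:params}
z_3=72,\qquad z_j=z_{j-1}+4u_{j-3}+24\quad(4\le j\le L),\qquad u\ge24,\qquad z\ge18u+24 .
\end{equation}

\textbf{The path.} There are tanks $P_1,\dots,P_{L+2}$, each in its own tree. For $1\le j\le L+1$, tanks $P_j$ and $P_{j+1}$ share a port $p_j$. The tank $P_1$ has a second port $p_0$.

\textbf{The registers.} There are tanks $Q_1,\dots,Q_L$ without ports, each in its own tree, and we put $Q_0=P_1$. We say that $Q_j$ has sign $-1$ when its level is $a_j$, and sign $+1$ when its level is $a_j+u_j$. For $0<s\le u_j/2$, a wire of \emph{swing} $s$ from $Q_j$ is a wire with cap $a_j+2s$. It has sign $-1$ when its value is $a_j+s$, and sign $+1$ when its value is $a_j+2s$. By~\eqref{eq:wire}, updating it copies the sign of $Q_j$.

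For $j\ge1$, the register $Q_j$ has content $-2a_j$ and receives three wires of swing $u_{j-1}/2$ from $Q_{j-1}$. If $n$ of them have sign $+1$, its level is $a_j+nu_{j-1}/2$. Thus $Q_j$ has the sign of its three wires whenever they agree. All other wires that leave $Q_1,\dots,Q_L$ are called \emph{taps}.

\textbf{The rectifiers.} A \emph{rectifier of index $j$} is a pair of tanks without ports. The first receives eight taps from each of $Q_j$ and $Q_{j+1}$. The second receives eight taps from each of $Q_{j+2}$ and $Q_{j+3}$. All $32$ taps have swing $u_j/2$. The content of each tank is chosen so that its level is $b_j+nu_j/2$ when $n$ of its taps have sign $+1$. A path tank \emph{uses} the rectifier by resting on both tanks with weight $b_j+4u_j$.

\textbf{The lifts of the path tanks.}
\begin{itemize}
\item $P_1$ and $P_2$ rest on nothing.
\item $P_3$ receives two taps from $Q_2$ and five taps from $Q_3$, all of swing $2$. This closes the loop that generates the periodic signal.
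\item For $4\le j\le L$, the tank $P_j$ uses its own rectifier of index $j-3$.
\item $P_{L+2}$, which supplies the fluid, uses its own rectifier of index $L-4$.
\item $P_{L+1}$ compensates for the slow emptying of $P_{L+2}$. It has its own rectifier of index $L-3$, modified as follows. Each of the two tanks also receives two wires with cap $c$ from $P_{L+2}$, called \emph{sensors}. Its content is chosen so that its level is $v+nu_{L-3}/2-\rho$ when $n$ of its taps have sign $+1$ and its sensor values add up to $2c-\rho$. The tank $P_{L+1}$ rests on both tanks with weight $v$.
\end{itemize}

\textbf{The states.} For an integer $h$, let $\sigma_h=(-1)^{\lfloor h/2\rfloor}$ and $\rho_h=24\lfloor h/2\rfloor$. Extend the sequence $z_j$ by the following values, which depend on $h$:
\[
z_0=0,\qquad z_1=24+2\sigma_h,\qquad z_2=48+4\sigma_h,\qquad z_{L+1}=z+24-\rho_h .
\]
All congruences below are modulo $2$. The state $\Sigma_h$ is specified by three rules.
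\begin{itemize}
\item The wires into $Q_j$ have sign $\sigma_{h-j}$, the taps from $Q_j$ have sign $\sigma_{h-1-j}$, and the sensors have value $c-\rho_h/2$.
\item For every $j\equiv h$, the path tanks with port $p_j$ have level $z_j$.
\item If $h$ is even, $P_{L+2}$ has level $c-\rho_h$.
\end{itemize}
These rules determine every content. We take the contents in $\Sigma_0$ as the unary terms of the hubs, so that $\lambda=0$ is the state $\Sigma_0$.

\textbf{The mirror.} The full instance also contains a second copy of all these trees, with every arc reversed and every unary term negated. The two copies share only the variable $p_0$. A mirrored tree has energy $F_r(S_r\setminus S)-F_r(S_r)$. So if its vector $\lambda_r$ is the negative of the original one, then so are its min-marginals. We place every other variable next to its mirror image in the schedule, which preserves this symmetry. An update of $p_0$ then sets the level of $P_1$ to zero, and it suffices to follow the first copy.

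\textbf{The rounds.} Define three groups of ports, which depend only on the parity of $h$:
\begin{itemize}
\item $\mathcal A_h$ contains the taps from the registers $Q_j$ with $j\not\equiv h$;
\item $\mathcal B_h$ contains the ports $p_j$ with $j\equiv h$;
\item $\mathcal C_h$ contains the wires into the registers $Q_j$ with $j\equiv h$, and the sensors if $h$ is even.
\end{itemize}
\emph{Round} $h$ updates $\mathcal A_h$, then $\mathcal B_h$, then $\mathcal C_h$, in any order within each group.

\begin{lemma}\label{lem:orbit}
Let $H=2\lfloor u/24\rfloor$, and let $W\ge C_0u$ for a sufficiently large absolute constant $C_0$.
\begin{enumerate}
\item For $1\le h\le H$, round $h$ takes $\Sigma_{h-1}$ to $\Sigma_h$. All states visited are admissible.
\item For $0\le h\le H$, updating a variable of $\mathcal A_h\cup\mathcal B_h\cup\mathcal C_h$ in state $\Sigma_h$ changes nothing.
\end{enumerate}
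\end{lemma}

The two schedules of Theorem~\ref{thm:lower} use the orders
\begin{equation}\label{eq:orders}
\text{cyclic: }\ \mathcal A_1,\mathcal B_1,\mathcal C_1,\mathcal A_0,\mathcal B_0,\mathcal C_0;\qquad\quad
\text{forward--backward: }\ \mathcal C_0,\mathcal B_0,\mathcal A_0,\mathcal A_1,\mathcal B_1,\mathcal C_1 .
\end{equation}
Hubs have degree one, so their updates change nothing and they may be placed anywhere. Under both schedules MMA passes through $\Sigma_0,\dots,\Sigma_H$. The bound $D$ gains only a constant in every second round, while the gap is of order $u$.

\subsection{A Matching Upper Bound}

Kolmogorov's analysis of TRW-S~\cite{trws} uses the fact that the sets of minimizers of the components can only shrink while $D$ stays constant. The next lemma is a quantitative version of this fact for submodular components. Put
\[
\Pi=\max_r\prod_{i\in S_r}\mu_i,\qquad K=\|\mu\|_1(2\Pi^2)^{N+1}.
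\]

\begin{lemma}\label{lem:round}
Suppose that $N+1$ consecutive sweeps of MMA, in arbitrary orders, increase $D$ by at most $\delta$. Let $\lambda^{(t)}$ and $m^{(t)}$ be the iterate and its min-marginals after $t$ of these sweeps, and let
\[
V_t=\Big\{i:\ \min_r m^{(t)}_{r,i}\le(2\Pi^2)^{N+1-t}\delta\Big\}.
\]
Then $F(V_t)\le D(\lambda^{(t)})+K\delta$ for some $0\le t\le N$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every submodular decomposition and every schedule, any $N+1$ consecutive sweeps of MMA multiply the duality gap by at most $1-1/(K+1)$.
\end{theorem}

When arities and degrees are bounded, $K=2^{O(N)}$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore show that, for components of arity at most $120$ and variables of degree at most two, reducing the gap by a sufficiently large constant factor takes $2^{\Theta(N)}$ sweeps in the worst case.

\subsection{Clipped Min-Marginal Averaging}

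Lemma~\ref{lem:level} implies that min-marginals clipped to a short interval give an approximate supergradient of $D$, after a change of sign and scale. This leads to Algorithm~1. Its input $\bar\Gamma$ is any upper bound on $\Gamma(0)$, for example $-D(0)$.

\begin{table}[h]
\centering
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: Clipped MMA}\\
\hline
\textbf{Input}: $\bar\Gamma$, a step $\eta\in(0,1]$, a number of phases $J$, a phase length $T$\\
0: $\lambda\leftarrow0$\\
1: For $j=0,\dots,J-1$:\\
2: \quad $B\leftarrow2^{-j}\bar\Gamma/\|\mu\|_1$\\
3: \quad Repeat $TN$ times:\\
4: \qquad Select a variable $i$\\
5: \qquad $c_{r,i}\leftarrow\max\{-B,\min\{m_{r,i},B\}\}$ for all $r$ with $i\in S_r$\\
6: \qquad $\lambda_{r,i}\leftarrow\lambda_{r,i}+\eta(\bar c_i-c_{r,i})$ for these $r$, where $\bar c_i=\mu_i^{-1}\sum_rc_{r,i}$\\
7: Output $\lambda$\\
\hline
\end{tabular}
\end{table}

As in the classical analysis of subgradient methods~\cite{goffin}, geometrically decreasing steps give linear convergence when the objective is sharp. We derive sharpness of $D$ from the path augmentation bound of Ene, Nguyen and V\'egh~\cite{env}, which Li and Milenkovic~\cite{lm} extended to weighted norms.

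\begin{lemma}\label{lem:sharp}
For every $\lambda\in\Lambda$ there is a $\lambda^*\in\Lambda$ with $\Gamma(\lambda^*)=0$ and $\|\lambda-\lambda^*\|_2\le\sqrt{12N}\,\Gamma(\lambda)$.
\end{lemma}

\begin{theorem}\label{thm:clip}
No update of Algorithm~1 decreases $D$. Its output satisfies $\Gamma(\lambda)\le2^{-J}\bar\Gamma$ in each of the following cases.
\begin{enumerate}
\item With probability at least $1-\beta$, if the variables are selected independently and uniformly, $\eta=1$, and $T=24N\|\mu\|_1\lceil\log_2(J/\beta)\rceil$.
\item Always, if each phase consists of $T$ sweeps in arbitrary orders, $\eta=1/(14k\sqrt{N\|\mu\|_1})$ with $k=\max_r|S_r|$, and $T=\lceil24N\|\mu\|_1/\eta\rceil$.
\end{enumerate}
\end{theorem}

Up to the factor $\log(J/\beta)$, the first rate has the same form as the rate $O(N\|\mu\|_1\log\frac1\epsilon)$ of the alternating projection method in~\cite{lm}. It requires only min-marginals of the components, and no projections.

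For integer-valued $F$ we also obtain an exact minimizer. Run Algorithm~1 until $\Gamma\le\delta=1/(2K)$, and then run $N+1$ sweeps of MMA. By Lemma~\ref{lem:round}, one of $V_0,\dots,V_N$ is within $1/2$ of the minimum and is therefore optimal. The number of phases is $O(\log(K\bar\Gamma))$, which is polynomial.

\begin{thebibliography}{99}\small
\bibitem{trws} V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. \emph{IEEE TPAMI}, 2006.
\bibitem{johnson} J. Johnson, D. Malioutov and A. Willsky. Lagrangian relaxation for MAP estimation in graphical models. \emph{Allerton}, 2007.
\bibitem{srmp} V. Kolmogorov. A new look at reweighted message passing. \emph{IEEE TPAMI}, 2015.
\bibitem{lange} J.-H. Lange and P. Swoboda. Efficient message passing for 0--1 ILPs with binary decision diagrams. \emph{ICML}, 2021.
\bibitem{kappes} J. Kappes et al. A comparative study of modern inference techniques for structured discrete energy minimization problems. \emph{IJCV}, 2015.
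\bibitem{kw} V. Kolmogorov and M. Wainwright. On the optimality of tree-reweighted max-product message-passing. \emph{UAI}, 2005.
\bibitem{werner} T. Werner. Revisiting the linear programming relaxation approach to Gibbs energy minimization and weighted constraint satisfaction. \emph{IEEE TPAMI}, 2010.
\bibitem{tarlow} D. Tarlow, I. Givoni, R. Zemel and B. Frey. Interpreting graph cuts as a max-product algorithm. arXiv:1105.1178, 2011.
\bibitem{meshi} O. Meshi, T. Jaakkola and A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. \emph{NIPS}, 2012.
\bibitem{lee1} J. Lee, A. Pacchiano and M. Jordan. Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference. \emph{AISTATS}, 2020.
\bibitem{lee2} J. Lee, A. Pacchiano, P. Bartlett and M. Jordan. Accelerated message passing for entropy-regularized MAP inference. \emph{ICML}, 2020.
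\bibitem{sos} V. Kolmogorov. Minimizing a sum of submodular functions. \emph{Discrete Applied Mathematics}, 2012.
\bibitem{nishihara} R. Nishihara, S. Jegelka and M. Jordan. On the convergence rate of decomposable submodular function minimization. \emph{NIPS}, 2014.
\bibitem{en} A. Ene and H. Nguyen. Random coordinate descent methods for minimizing decomposable submodular functions. \emph{ICML}, 2015.
\bibitem{env} A. Ene, H. Nguyen and L. V\'egh. Decomposable submodular function minimization: discrete and continuous. \emph{NIPS}, 2017.
\bibitem{lm} P. Li and O. Milenkovic. Revisiting decomposable submodular function minimization with incidence relations. \emph{NeurIPS}, 2018.
\bibitem{vw} V. Vor\'a\v{c}ek and T. Werner. Convergence of some convex message passing algorithms to a fixed point. \emph{ICML}, 2024.
\bibitem{mplp} A. Globerson and T. Jaakkola. Fixing max-product: convergent message passing algorithms for MAP LP-relaxations. \emph{NIPS}, 2007.
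\bibitem{goffin} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Mathematical Programming}, 1977.
\bibitem{edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

\section{Proof of Lemma~\ref{lem:level}}

The function $\bar G_r$ is nonnegative and submodular. Hence both $\bar G_r(X\cup Y)$ and $\bar G_r(X\cap Y)$ are at most $\bar G_r(X)+\bar G_r(Y)$. Let $X_0$ be a minimizer of $G_r$, and write $U=U_r(s)$.

Suppose $s\ge0$. Every set $X$ with $\bar G_r(X)\le s$ is contained in $U$, because $m_{r,i}^+\le\bar G_r(X)$ for $i\in X$. For $i\in U$, choose $X_i\ni i$ with $\bar G_r(X_i)=m_{r,i}^+\le s$. Then $U=X_0\cup\bigcup_{i\in U}X_i$, so $\bar G_r(U)\le\sum_{i\in U}m_{r,i}^+$.

Suppose $s<0$. Every set $X$ with $\bar G_r(X)<|s|$ contains $U$, because $m_{r,i}^-\le\bar G_r(X)$ for $i\notin X$. For $i\notin U$, choose $X_i\not\ni i$ with $\bar G_r(X_i)=m_{r,i}^-<|s|$. Then $U=X_0\cap\bigcap_{i\notin U}X_i$, so $\bar G_r(U)\le\sum_{i\notin U}m_{r,i}^-$. \qed

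\section{Proof of Lemma~\ref{lem:tank}}

Fix a tree $r$, and let $g_i$ be the unary coefficient of $i$ in $G_r$. Dynamic programming on the tree gives $m_{r,i}=g_i+\sum_j\nu_{j\to i}$, where $j$ ranges over the neighbors of $i$. The messages are the unique solution of
\[
\nu_{i\to j}=\min\{w_{ji},y\}-\min\{0,y+w_{ij}\},\qquad y=g_i+\sum_{j'\ne j}\nu_{j'\to i}.
\]
In other words, $\nu_{i\to j}$ is the number $y=m_{r,i}-\nu_{j\to i}$ clipped to $[-w_{ij},w_{ji}]$.

We exhibit the solution. A port $i$ of tank $A$ sends $\lambda_{r,i}$ to its hub and receives $m(A)-\lambda_{r,i}$. If $A$ rests on $B$, the hub of $B$ sends $\min\{m(B),w_{AB}\}$ to the hub of $A$ and receives $0$. With these messages, $g_i+\sum_j\nu_{j\to i}=m(A)$ for every variable $i$ of $A$.

It remains to check the recursion. By (A2), the messages between a port and its hub are not clipped. The message from $B$ to $A$ must be $m(B)$ clipped to $[0,w_{AB}]$, which is correct because $m(B)\ge0$. The message from $A$ to $B$ must be $m(A)-\min\{m(B),w_{AB}\}$ clipped to $[-w_{AB},0]$, which is $0$ by (A1). \qed

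\section{Proof of Lemma~\ref{lem:orbit}}

We first follow the process in which every update is computed from the levels. We then show that this process visits only admissible states. By Lemma~\ref{lem:tank} and induction on the updates, it coincides with MMA.

We use the following facts throughout. We have $\sigma_{h+2}=-\sigma_h$. For odd $h$, $\sigma_h=\sigma_{h-1}$ and $\rho_h=\rho_{h-1}$. For even $h$, $\sigma_h=-\sigma_{h-1}$ and $\rho_h=\rho_{h-1}+24$. Finally, $0\le\rho_h\le u$ for $0\le h\le H$.

\subsection{One Round}

\textbf{Group $\mathcal A_h$.} In $\Sigma_{h-1}$, the register $Q_j$ has sign $\sigma_{h-1-j}$ and its taps have sign $\sigma_{h-2-j}$. These agree if $j\equiv h$, and otherwise the taps belong to $\mathcal A_h$. So after this group every tap from $Q_j$ has sign $\sigma_{h-1-j}$, as required in $\Sigma_h$.

Consider a rectifier of index $j$ at this point. If $j\not\equiv h$, the taps from $Q_j$ and $Q_{j+1}$ have opposite signs, as do those from $Q_{j+2}$ and $Q_{j+3}$. Both tanks then have $n=8$. If $j\equiv h$, one tank has $n=0$ and the other has $n=16$. The lift of the path tank that uses the rectifier is therefore
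\begin{equation}\label{eq:lift}
2b_j+8u_j\quad\text{if }j\not\equiv h,\qquad\qquad 2b_j+4u_j\quad\text{if }j\equiv h .
\end{equation}
In the modified rectifier, $n=8$ gives level $v+6u-\rho\ge v$. So the lift of $P_{L+1}$ is
\begin{equation}\label{eq:lift2}
2v\quad\text{if $h$ is even},\qquad\qquad 2v-\rho_h\quad\text{if $h$ is odd}.
\end{equation}
The value for even $h$ is the same for all sensor values in $[c-u/2,c]$. The same formulas, with $h-1$ in place of $h$, give the lifts in $\Sigma_{h-1}$.

We can now list the levels of the path tanks before and after $\mathcal A_h$. Here $\sigma=\sigma_h$.
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Tank & Case & In $\Sigma_{h-1}$ & After $\mathcal A_h$\\
\hline
$P_1$ & $h$ odd & $0$ & $0$\\
 & $h$ even & $24-2\sigma$ & $24-2\sigma$\\
\hline
$P_2$ & $h$ odd & $48+4\sigma$ & $48+4\sigma$\\
 & $h$ even & $24-2\sigma$ & $24-2\sigma$\\
\hline
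$P_3$ & $h$ odd & $48+4\sigma$ & $48$\\
 & $h$ even & $72$ & $72+10\sigma$\\
\hline
$P_j$, $4\le j\le L$ & $h\equiv j$ & $z_{j-1}$ & $z_j-24$\\
 & $h\not\equiv j$ & $z_j$ & $z_{j-1}+24$\\
\hline
$P_{L+1}$ & $h$ odd & $z$ & $z-\rho_h$\\
 & $h$ even & $z+24-\rho_{h-1}$ & $z+24$\\
\hline
$P_{L+2}$ & $h$ odd & $c-\rho_h$ & $z+48-\rho_h$\\
 & $h$ even & $z+24-\rho_{h-1}$ & $c-\rho_h$\\
\hline
\end{tabular}
\end{center}
For $P_3$ and odd $h$, the two taps from $Q_2$ flip to sign $\sigma_{h-3}=-\sigma$, which changes the level by $-4\sigma$. For even $h$, the five taps from $Q_3$ flip to sign $\sigma_{h-4}=\sigma$, which changes it by $10\sigma$. For $4\le j\le L$, the lift of $P_j$ changes by $\pm4u_{j-3}$ by~\eqref{eq:lift}, and we use~\eqref{eq:params}. The rows for $P_{L+1}$ follow from~\eqref{eq:lift2}. Since $L-4$ is even, the lift of $P_{L+2}$ rises by $4u$ for odd $h$ and falls by $4u$ for even $h$.

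\textbf{Group $\mathcal B_h$.} The ports in this group join disjoint pairs of tanks, and their updates do not change the lift of any path tank. By the table, the levels that are averaged are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Port $p_j$, $j\equiv h$ & Level of $P_{j+1}$ & Level of $P_j$ & Average\\
\hline
$j=1$ & $48+4\sigma$ & $0$ & $24+2\sigma$\\
$j=2$ & $72+10\sigma$ & $24-2\sigma$ & $48+4\sigma$\\
$3\le j\le L$ & $z_j+24$ & $z_j-24$ & $z_j$\\
$j=L+1$ & $z+48-\rho_h$ & $z-\rho_h$ & $z+24-\rho_h$\\
\hline
\end{tabular}
\end{center}
For even $h$, the update of $p_0$ takes the level of $P_1$ from $24-2\sigma$ to $0$. All path tanks now have the levels required in $\Sigma_h$. Each of these updates moves at most $30$ units of content.

\textbf{Group $\mathcal C_h$.} Let $j\equiv h$. If $j\ge2$, the wires into $Q_j$ copy the sign of $Q_{j-1}$, which is $\sigma_{(h-1)-(j-1)}=\sigma_{h-j}$. If $j=1$, they read $P_1$, whose level is $24+2\sigma_h$. Since $a_0=22$ and $u_0=4$, its sign is $\sigma_h=\sigma_{h-1}$. For $j\not\equiv h$, the wires into $Q_j$ already have sign $\sigma_{h-1-j}=\sigma_{h-j}$.

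For even $h$, the sensors read the level $c-\rho_h$ and take the value $c-\rho_h/2$. No level of a path tank changes during this group, by the remark after~\eqref{eq:lift2}. The state is now $\Sigma_h$.

\textbf{Repeated updates.} Consider $\Sigma_h$ for $0\le h\le H$.
\begin{itemize}
\item A tap in $\mathcal A_h$ has sign $\sigma_{h-1-j}$ with $j\not\equiv h$. This equals the sign $\sigma_{h-j}$ of its register.
\item The two tanks at a port in $\mathcal B_h\setminus\{p_0\}$ have equal levels, and $P_1$ has level $0$ when $p_0\in\mathcal B_h$.
\item A wire into $Q_j$ with $j\equiv h$ has sign $\sigma_{h-j}$. This equals the sign $\sigma_{h-j+1}$ of $Q_{j-1}$.
\item For even $h$, the sensors have the value given by~\eqref{eq:wire}.
\end{itemize}
Hence none of these updates changes the state.

\subsection{Admissibility}

We check (A1) for each kind of tank, at all times, including in the middle of a group. Every wire with a swing always has one of its two values, and every sensor value lies in $[c-u/2,c]$.

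\emph{Registers and unmodified rectifiers.} The level of such a tank is $b+ns$, where $s$ is the common swing of its wires and $n$ of them have sign $+1$. This is at least the value of each wire, provided that $b$ is at least the lower value of each wire. For $Q_j$, both numbers equal $a_j$. For a rectifier of index $j$, the lower values are at most
\[
a_{j+3}+u_j/2=18+\tfrac{31}8u_j\le b_j .
\]

\emph{The modified rectifier.} Each level is at least $v-u+nu_{L-3}/2$. By~\eqref{eq:params}, $v-u=z-2u$ is at least $b_{L-3}=24+6u$ and at least $c=z+48-4u$. So each level is at least the value of each of its taps and sensors.

\emph{$P_1$, $P_2$ and $P_3$.} The first two rest on nothing and have nonnegative levels. The level of $P_3$ moves monotonically between the values in the tables, so it is at least $44$. Its taps have values at most $a_3+4=35.5$.

\emph{Path tanks that use a rectifier of index $j$.} The lift has two terms, each at least $b_j$. So (A1) holds if the content is at least $-b_j$. By~\eqref{eq:lift}, this means that the level is at least $b_j+4u_j=24+8u_j$ when the lift takes its lower value.

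For $P_i$ with $4\le i\le L$, the content takes two values, which correspond at the lower lift to the levels $z_{i-1}$ and $z_{i-1}+24$. We have $z_{i-1}=8u_{i-3}+24(i-3)\ge24+8u_{i-3}$, as required. For $P_{L+2}$, the corresponding levels are $c-\rho_h\ge z+48-5u\ge24+8u$.

\emph{$P_{L+1}$.} Its content is $z-2v$ or $z+24-2v$. Each of the two terms in its lift is at least $v-u$, and $(z-2v)+(v-u)=0$. So (A1) holds.

\emph{Senders and receivers.} The value of a wire lies between $0$ and its cap, so both tanks have nonnegative content. This gives (A1).

For (A2), all levels and caps are $O(u)$ and do not depend on $W$. On a wire, $|\lambda_{r,i}|$ is at most the cap. On a port $p_j$, it is at most $30\cdot H/2\le2u$. Thus (A2) holds when $C_0$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\textbf{Size.} Each component consists of a register or a path tank, its rectifier if it has one, and the senders and receivers attached to these tanks. It is a tree. Every edge has a hub as an endpoint, so the trees are edge-disjoint. A register has at most $54$ incoming and outgoing wires, and the tree of a path tank contains at most $36$ wires. Each wire contributes two vertices to each of its trees, so every tree has at most $120$ vertices. There are $2(2L+2)$ trees, so $N=\Theta(L)$.

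All unary terms and all weights other than $W$ in the trees of $Q_j$ and $P_j$ are $O(u_j)$, and they are multiples of $2^{-L}$. Their absolute values therefore add up to $O(u)$. Choose a power of two $W=\Theta(u)$ that is at least $C_0u$ and at least twice this sum. MMA commutes with scaling, and the instance in the theorem is obtained by dividing all coefficients by $W$. We argue before this division.

\textbf{Schedules.} A cyclic sweep in~\eqref{eq:orders} consists of two rounds. In a forward sweep from $\Sigma_h$ with $h$ even, the first three groups change nothing by Lemma~\ref{lem:orbit}, and the last three form round $h+1$. The same holds for a backward sweep from $\Sigma_h$ with $h$ odd. Under either schedule, the first $\lfloor H/4\rfloor$ sweeps therefore perform at most $H/2$ rounds. Moreover, $H\ge u/24=\Omega((3/2)^L)$.

\textbf{Item 1.} In every even round $h\le H$, the two min-marginals of $p_0$ are $\pm(24-2\sigma_h)$. By~\eqref{eq:gain}, its update increases $D$ by at least $22$. At least $H/4$ even rounds remain after round $H/2$, and $D$ never exceeds $\min F$. So the gap is at least $22H/4=\Omega(W)$ up to that round.

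\textbf{Item 2.} In every round, the rectifier of $P_L$ has taps that flip, namely those from $Q_{L-1}$ or those from $Q_L$. Their swing is $u_{L-3}/2=\Omega(W)$.

\textbf{Item 3.} The levels of $P_2$ and $P_3$ are always positive. So $S$ excludes $p_2$ and includes its mirror image. These two variables are connected, through $p_1$, $p_0$ and the mirror image of $p_1$, by a path of port--hub edges. Hence in some tree $r$ the set $S$ separates a port from its hub. The port is a leaf with no unary term, so changing its membership lowers $F_r$ by $W$. Therefore $F(S)\ge D(0)+W$.

At $\lambda=0$, all min-marginals in the first copy are nonnegative. By Lemma~\ref{lem:level} with $s<0$, the empty set minimizes each tree of that copy. By symmetry, the full set minimizes each mirrored tree. It follows that $F([N])-D(0)$ is the sum of the unary terms of the first copy, which is at most $W/2$. Hence $F(S)\ge F([N])+W/2\ge\min F+W/2$. \qed

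\section{Proofs of Lemma~\ref{lem:round} and Theorem~\ref{thm:upper}}

Consider one update of a variable $i\in S_r$ that increases $D$ by $\delta_i$, and mark the new values by primes. For $S\ni i$, the quantity $e=G_r(S)-\min_{X\ni i}G_r(X)\ge0$ does not change. We have $\bar G_r(S)=e+m_{r,i}^+$ and $\bar G_r'(S)=e+\bar m_i^+$. By~\eqref{eq:gain}, $m_{r,i}^+\le\mu_i\bar m_i^++\delta_i$. The same argument with negative parts applies when $i\notin S$. Thus
\begin{equation}\label{eq:onestep}
\bar G_r(S)\le\mu_i\big(\bar G_r'(S)+\delta_i\big)\qquad\text{for all }S\subseteq S_r .
\end{equation}

Now fix a sweep $t$, a variable $i$, and components $r,r'$ that contain $i$. Let $\bar m_i$ be the common min-marginal just after the update of $i$ in this sweep. Let $\delta'$ be the increase of $D$ in the sweep up to that moment, and let $\delta''$ be the increase in the rest of the sweep. Iterating~\eqref{eq:onestep} and minimizing over $S\ni i$ gives
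\[
\big(m^{(t-1)}_{r,i}\big)^+\le\Pi(\bar m_i^++\delta'),\qquad
\bar m_i^+\le\Pi\Big(\big(m^{(t)}_{r',i}\big)^++\delta''\Big).
\]
Consequently $(m^{(t-1)}_{r,i})^+\le\Pi^2\big((m^{(t)}_{r',i})^++\delta\big)$.

Write $\tau_t=(2\Pi^2)^{N+1-t}\delta$ and $V_t'=\{i:\max_rm^{(t)}_{r,i}\le\tau_t\}$. Since $\Pi^2(\tau_t+\delta)\le\tau_{t-1}$, we obtain
\[
V_t\subseteq V_{t-1}'\subseteq V_{t-1},\qquad 1\le t\le N+1 .
\]
A decreasing chain of $N+2$ subsets of $[N]$ has two equal consecutive members. Hence $V_t'=V_t$ for some $t\le N$. For this $t$, we have $V_t\cap S_r=U_r(\tau_t)$ at $\lambda^{(t)}$ for every $r$. By Lemma~\ref{lem:level},
\[
F(V_t)-D(\lambda^{(t)})=\sum_r\bar G_r(V_t\cap S_r)\le\|\mu\|_1\tau_t\le K\delta .
\]
This proves Lemma~\ref{lem:round}.

For Theorem~\ref{thm:upper}, take $\delta=\Gamma(\lambda^{(0)})-\Gamma(\lambda^{(N+1)})$. Then $\Gamma(\lambda^{(N+1)})\le\Gamma(\lambda^{(t)})\le K\delta$. Rearranging gives $\Gamma(\lambda^{(N+1)})\le\frac K{K+1}\Gamma(\lambda^{(0)})$. \qed

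\section{Proof of Lemma~\ref{lem:sharp}}

For a submodular function $G$ with $G(\emptyset)=0$, let $\mathbb B(G)$ be its base polytope. This is the set of vectors $x$ with $x(S)\le G(S)$ for all $S$, with equality for the whole ground set. Vectors indexed by $S_r$ are extended by zeros. We use two known results.
\begin{itemize}
\item Edmonds' theorem~\cite{edmonds} states that $\min G=\max_{x\in\mathbb B(G)}\big(-\sum_ix_i^-\big)$.
\item Let $y_r\in\mathbb B(F_r)$ for $r\in[R]$, and let $\zeta\in\mathbb B(F)$. Then there are $\xi_r\in\mathbb B(F_r)$ with $\sum_r\xi_r=\zeta$ and $\|\xi-y\|_2\le\sqrt{N/2}\,\|\zeta-\sum_ry_r\|_1$. This is the unweighted case of~\cite[Lemma 3.1]{lm}, which generalizes~\cite[Lemma 4.1]{env}.
\end{itemize}

Choose $x_r\in\mathbb B(G_r)$ with $-\sum_ix_{r,i}^-=\min G_r$, and let $x=\sum_rx_r\in\mathbb B(F)$. Among all $\zeta\in\mathbb B(F)$ such that each $\zeta_i$ lies between $0$ and $x_i$, choose one that minimizes $\sum_i\zeta_i^-$.

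We claim that $-\sum_i\zeta_i^-=\min F$. Call $S$ tight if $\zeta(S)=F(S)$. Tight sets are closed under unions and intersections. If $\zeta_i<0<\zeta_j$, some tight set $S_{ij}$ contains $i$ but not $j$, since otherwise we could slightly increase $\zeta_i$ and decrease $\zeta_j$. The tight set $\bigcup_{i:\zeta_i<0}\bigcap_{j:\zeta_j>0}S_{ij}$ contains every negative coordinate and no positive one. Its value is $-\sum_i\zeta_i^-$, which together with Edmonds' theorem proves the claim.

Since $\zeta_i$ lies between $0$ and $\sum_rx_{r,i}$, we can write $\zeta_i=\sum_r\zeta_{r,i}$, where each $\zeta_{r,i}$ lies between $0$ and $x_{r,i}$ and is either zero or of the same sign as $\zeta_i$. Then
\[
\sum_{r,i}|x_{r,i}-\zeta_{r,i}|=\sum_{r,i}|x_{r,i}|-\sum_i|\zeta_i|
=\big(F([N])-2D(\lambda)\big)-\big(F([N])-2\min F\big)=2\Gamma(\lambda).
\]
In particular, $\|x-\zeta\|_1\le2\Gamma(\lambda)$. Apply the second result to $y_r=x_r-\lambda_r\in\mathbb B(F_r)$. It gives $\xi$ with $\sum_r\xi_r=\zeta$ and $\|\xi-y\|_2\le\sqrt{2N}\,\Gamma(\lambda)$.

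Set $\lambda_{r,i}^*=\zeta_{r,i}-\xi_{r,i}$. Then $\lambda^*\in\Lambda$, and the vector $(\zeta_{r,i})_i$ belongs to $\mathbb B(F_r+\lambda_r^*)$. Hence
\[
D(\lambda^*)\ge-\sum_{r,i}\zeta_{r,i}^-=-\sum_i\zeta_i^-=\min F .
\]
Finally, $\lambda^*_{r,i}-\lambda_{r,i}=(\zeta_{r,i}-x_{r,i})-(\xi_{r,i}-y_{r,i})$. So $\|\lambda^*-\lambda\|_2\le(2+\sqrt{2N})\Gamma(\lambda)\le\sqrt{12N}\,\Gamma(\lambda)$. \qed

\section{Proof of Theorem~\ref{thm:clip}}

Write $M=\|\mu\|_1$. Let $d(\lambda)$ be the Euclidean distance from $\lambda$ to the set $\{\lambda^*\in\Lambda:\Gamma(\lambda^*)=0\}$.

\textbf{Monotonicity.} As a function of the coordinates $\lambda_{r,i}$ of a single variable $i$, the bound $D$ equals a constant minus $\sum_rm_{r,i}^-$. Write $m_{r,i}=c_{r,i}+e_r$. The two terms never have opposite signs. For $\eta=1$, the new min-marginals are $e_r+\bar c_i$, and
\[
\sum_r(e_r+\bar c_i)^-\le\sum_re_r^-+\mu_i\bar c_i^-\le\sum_r(e_r^-+c_{r,i}^-)=\sum_rm_{r,i}^- .
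\]
The case $\eta<1$ follows from the concavity of $D$.

\textbf{The supergradient inequality.} Let $c$ now denote the vector of all clipped min-marginals at $\lambda$, and let $\lambda^*$ attain $d(\lambda)$. We have $c_{r,i}=B-\int_{-B}^B\mathbf 1[i\in U_r(s)]\,ds$, and the coordinates of $\lambda-\lambda^*$ add up to zero. Therefore
\[
\langle c,\lambda-\lambda^*\rangle=\int_{-B}^B\sum_r(\lambda_r^*-\lambda_r)(U_r(s))\,ds
\ge\int_{-B}^B\Big(\Gamma(\lambda)-\sum_r\bar G_r(U_r(s))\Big)ds .
\]
The inequality uses $(\lambda_r^*-\lambda_r)(U)\ge\min(F_r+\lambda_r^*)-\min G_r-\bar G_r(U)$. By Lemma~\ref{lem:level},
\begin{equation}\label{eq:super}
\langle c,\lambda-\lambda^*\rangle\ge2B\,\Gamma(\lambda)-\sum_{r,i}|c_{r,i}|\big(B-|c_{r,i}|\big).
\end{equation}
The map $(c_{r,i})\mapsto(c_{r,i}-\bar c_i)$ is the orthogonal projection onto $\Lambda$. It does not increase the norm, and it preserves inner products with $\lambda-\lambda^*$.

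Consider a phase with $B=\gamma/M$ that starts with $\Gamma\le\gamma$. By monotonicity and Lemma~\ref{lem:sharp}, $d^2\le12N\gamma^2$ throughout the phase. It suffices to show that the phase reaches $\Gamma\le\gamma/2$.

\textbf{Case 1.} Let $\lambda'$ be the result of one random update. By~\eqref{eq:super} and the inequality $2|t|B-t^2\le B^2$,
\[
\mathbb E\,d(\lambda')^2\le d(\lambda)^2-\frac1N\Big(2\langle c,\lambda-\lambda^*\rangle-\|c\|_2^2\Big)
\le d(\lambda)^2-\frac{4B\,\Gamma(\lambda)-MB^2}N .
\]
While $\Gamma>\gamma/2$, the expected decrease is at least $\gamma^2/(NM)$. By optional stopping, the expected number of updates until $\Gamma\le\gamma/2$ is at most $12N^2M$. By Markov's inequality, each block of $24N^2M$ updates succeeds with conditional probability at least $1/2$. So the phase fails with probability at most $\beta/J$, and a union bound over the phases completes this case.

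\textbf{Case 2.} Consider a sweep from $\lambda$ to $\lambda'$, and let $\tilde c$ be the vector of clipped min-marginals that it uses. Each coordinate of $\lambda$ changes by at most $2\eta B$. Changing one coordinate of $\lambda_r$ by $t$ changes each $m_{r,i}$ by at most $|t|$. Hence $\|\tilde c-c\|_2\le2\eta kB\sqrt M$. By Lemma~\ref{lem:sharp} and the choice of $\eta$,
\[
2\,|\langle\tilde c-c,\lambda-\lambda^*\rangle|\le4\eta k\sqrt{12NM}\,B\,\Gamma(\lambda)\le B\,\Gamma(\lambda).
\]
The sum in~\eqref{eq:super} is at most $MB^2/4$, and $\eta\le1/2$. Therefore
\[
d(\lambda')^2\le d(\lambda)^2-2\eta\langle\tilde c,\lambda-\lambda^*\rangle+\eta^2MB^2
\le d(\lambda)^2-\eta\big(3B\,\Gamma(\lambda)-MB^2\big).
\]
If $\Gamma>\gamma/2$ at the start of a sweep, then $d^2$ falls by more than $\eta\gamma^2/(2M)$ during it. Since $d^2\le12N\gamma^2$, this cannot happen in all of the $T\ge24NM/\eta$ sweeps. \qed

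\end{document}
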